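# How Much Smaller Than the Discrepancy Can the Hypothesis-Discrepancy Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hypothesis-discrepancy tightens the discrepancy of domain adaptation by fixing one of its two hypotheses. We determine how much this can gain in regression. Over convex classes, the gain is at most a constant factor if and only if the loss is a polynomial, and the optimal factor for the squared loss is 8. The gain is at most a power if and only if the loss is real analytic. For norm-bounded linear predictors and an $L_p$ loss with $p$ not even, we show that the largest gain is given by the modulus of convexity of the feature space. A discrepancy $D$ can then shrink to order $D^2$, and no further, for kernel classes, and to zero for clipped weights. We also obtain the sharp law for the one-sided disparity discrepancy, and consequences for the weighting of multiple sources.

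## 1 Introduction

Bounds for unsupervised domain adaptation charge the learner for the distance between the source and target inputs. In regression the standard charge is the discrepancy of [10], a supremum over pairs of hypotheses. Only one predictor is deployed, so this looks wasteful. Richard et al. [12] fix one member of the pair to be that predictor, call the result the hypothesis-discrepancy, and use it to learn features and source weights. Related quantities appear in [8] and [18].

These works justify the word "tighter" by the fact that one supremum is at most two. That argument does not say whether the gain is a factor of two or a change of order. The setting of [12] makes the question concrete. Its theorem assumes a loss with the triangle inequality, such as the absolute loss. Its regression experiments use the squared loss and a linear last layer, and its algorithm clips the weights. We show that these two losses lie at opposite extremes. On that class, the gain can be infinite for the absolute loss and is at most 5 for the squared loss.

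We make two contributions. The first is a classification of losses by the largest gain they allow over convex classes (Theorem 1). The second gives matching, dimension-free bounds on the gain for linear predictors, for every norm and every $L_p$ loss, with or without the absolute value in the definition (Proposition 1 and Theorem 2).

## 2 Recovering the Discrepancy from One Hypothesis

**Setting.** The loss is $L(y,y')=\ell(y-y')$, where $\ell:\mathbb R\to\mathbb R_+$ is continuous and even. The class $\mathcal H$ is a convex set of measurable real functions on an input space $\mathcal X$. It has *width at most* $R$ if $|g(x)-g'(x)|\le R$ for all $g,g'\in\mathcal H$ and all $x$. For a target distribution $P$ and a source distribution $Q$, put

$$F(u)=\mathbb E_{x\sim P}\,\ell(u(x))-\mathbb E_{x\sim Q}\,\ell(u(x)).$$

The discrepancy, and the hypothesis-discrepancy at an *anchor* $h\in\mathcal H$, are

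$$Disc(P,Q)=\sup_{g,g'\in\mathcal H}|F(g-g')|,\qquad HDisc(P,Q;h)=\sup_{g\in\mathcal H}|F(g-h)|.$$

We omit the arguments when they are clear. Removing the absolute values defines $Disc^+$ and $HDisc^+$. The latter is the disparity discrepancy of [18], taken with the loss $L$.

**Objective.** We look for the best converse to $HDisc\le Disc$. Observe that $HDisc$ is the least number bounding the absolute difference between the two risks of $h$ for every labelling function in $\mathcal H$. A converse therefore limits every bound of this form that does not use labels.

### 2.1 The recovery modulus

**Definition 1.** Let $\Omega_R(\varepsilon)$ be the supremum of $Disc$ over all input spaces, convex classes of width at most $R$, anchors and pairs $P,Q$ such that $HDisc\le\varepsilon$. The *recovery exponent* of the loss is

$$\beta(R)=\sup\{b\in[0,1]:\ \Omega_R(\varepsilon)=O(\varepsilon^b)\text{ as }\varepsilon\to0\}.$$

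The function $\Omega_R$ is nondecreasing and bounded by $M_R=\max_{[-R,R]}\ell$. For even powers it is at most linear, with an explicit constant.

**Proposition 1.** Let $\ell(t)=t^p$ with $p\ge2$ an even integer. For every convex class and every anchor,

$$Disc\le 2^{2p-1}\,HDisc, \tag{1}$$

and the constant is optimal. If $p=2$ and $\mathcal H=-\mathcal H$, the optimal constant is 5. It is attained by linear predictors with weights in $[-1,1]^2$.

*Proof.* Given in Appendix A. □

### 2.2 Classification of losses

**Theorem 1.**

- **(a)** Given $R>0$, we have $\Omega_R(\varepsilon)=O(\varepsilon)$ if and only if $\ell$ is a polynomial on $[-R,R]$.
- **(b)** We have $\beta(R)>0$ for every $R$ if and only if $\ell$ is real analytic.
- **(c)** We have $\inf_R\beta(R)>0$ if and only if $\ell$ extends to an entire function. In that case $\beta(R)=1$ for every $R$.
- **(d)** Suppose that $\ell$ extends holomorphically to $\mathbb C\setminus\{iy:y\in\mathbb R,\ |y|\ge\sigma\}$, and that its Taylor series at 0 has radius exactly $\sigma\in(0,\infty)$. Then, for a universal $c>0$,

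$$c\min(1,\sigma/R)\le\beta(R)\le e^2\sigma/R .$$

- **(e)** If $\ell(0)=0$, $\ell\not\equiv0$ and $L$ satisfies the triangle inequality, then $\beta(R)=0$ for every $R$.

*Proof.* The complete argument is in Appendix B. For an analytic loss, shrinking a hypothesis towards the anchor isolates each Taylor coefficient of $F$. The argument behind (1) transfers that coefficient to arbitrary pairs, and analytic continuation finishes the bound. Conversely, we build instances in which $HDisc$ is exponentially small in $n$, while $Disc$ is at least the error of approximating $\ell$ by polynomials of degree less than $n$. Bernstein's theorem then forces analyticity. □

Part (e) concerns the losses for which the bound of [12] is proved: no power of $HDisc$ controls $Disc$. Part (c) covers the Welsch loss $1-e^{-t^2}$, which admits every exponent below 1 but no linear bound. Part (d) covers $\log\cosh t$ (with $\sigma=\pi/2$), the pseudo-Huber loss $\sqrt{\sigma^2+t^2}-\sigma$ and the Cauchy loss $\log(1+t^2/\sigma^2)$. For $R\ge\sigma$, their exponent has the order of the smoothing scale divided by the width of the class.

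## 3 Linear Predictors on Learned Features

### 3.1 The role of the norm

For a nonsmooth loss, the shape of the class decides the answer. Let $\mathcal Z$ be a real Banach space of features, of dimension at least 2. Let $P,Q$ be Borel distributions on its unit ball, let $\mathcal H$ be the unit ball of $\mathcal Z^*$, and let $\ell(t)=|t|^p$ with $p\ge1$. Define

$$\rho(D)=\inf\Big\{\frac{HDisc(P,Q;h)}{Disc(P,Q)}:\ h\in\mathcal H,\ Disc(P,Q)\ge D\Big\},$$

with $\inf\emptyset=\infty$. Define $\rho^+$ in the same way from the one-sided quantities. Mixing $P$ and $Q$ with a common distribution rescales $F$, so $D\rho(D)$ is the infimum of $HDisc$ given $Disc=D$.

The modulus of convexity of $\mathcal Z$ is

$$\delta(\theta)=\inf\Big\{1-\Big\|\frac{x+y}2\Big\|:\ \|x\|=\|y\|=1,\ \|x-y\|=\theta\Big\}.$$

We write $\kappa(\theta)=\delta(\theta)/\theta$, $\gamma_p=|\sin(\pi p/2)|$ and $q=\min(p,2)$.

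**Theorem 2.** Fix $p_0\ge1$. There are $c,C>0$, depending only on $p_0$, such that the following hold for every $\mathcal Z$, $p\in[1,p_0]$ and $\theta\in(0,1]$.

**(a)** If $p$ is not an even integer,

$$\rho(C\gamma_p\theta^p)\ge c\,\kappa(\theta)^p\qquad\text{and}\qquad\rho(c\gamma_p\theta^p)\le C\,\kappa(\theta)^p .$$

**(b)** For every $p$, even or not,

$$\rho^+(C\theta^q)\ge c\,\kappa(\theta)^p\qquad\text{and}\qquad\rho^+(c\theta^q)\le C\,\kappa(\theta)^p .$$

*Proof.* The complete argument is in Appendix C. Up to sign, any direction tilted by $\theta$ towards the origin can be followed from the anchor for a distance of order $\kappa(\theta)$. A finite difference then removes the tilt. For the converse, we design $P,Q$ so that only directions nearly tangent to $\mathcal H$ at the anchor contribute. □

Thus, for $p$ not even, a small $HDisc$ forces a small $Disc$ exactly when $\mathcal Z$ is uniformly convex.

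For weights bounded in $\ell_r$ with $1<r<\infty$, one has $\delta(\theta)\asymp\theta^s$, where $s=\max(2,r/(r-1))$ [5]. For $r=1$ or $r=\infty$, one has $\delta(1)=0$ and the infimum is attained. Together with Proposition 1, this gives Table 1.

| Norm on the weights | $HDisc$, $p$ even | $HDisc$, $p$ not even | $HDisc^+$, $p\le2$ | $HDisc^+$, $p\ge2$ |
|---|---|---|---|---|
| Hilbert (kernels) | $D$ | $D^2$ | $D^2$ | $D^{1+p/2}$ |
| $\ell_r$, $1<r<\infty$ | $D$ | $D^s$ | $D^s$ | $D^{1+(s-1)p/2}$ |
| $\ell_1$, or $\ell_\infty$ (clipping) | $D$ | $0$ | $0$ | $0$ |

Table 1: Exact order of the smallest anchored value when the corresponding unanchored value is $D\to0$. The constants do not depend on the dimension.

The factor $\gamma_p$ describes the transition at even $p$. In a Hilbert space $\kappa(\theta)\ge\theta/8$, and optimizing inequality (9) of Appendix C over $\theta$ gives

$$Disc\le C\big(HDisc+\sqrt{\gamma_p\,HDisc}\big). \tag{2}$$

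### 3.2 Weighting multiple sources

Let $p_t$ be the target distribution and $p_\alpha=\sum_k\alpha_kp_k$ a convex combination of $K$ sources. Put $D^*=\min_\alpha Disc(p_t,p_\alpha)$.

**Corollary 1.** Let $\mathcal H$ have width at most $R$, let $h$ be any anchor, and let $\hat\alpha$ minimize $HDisc(p_t,p_\alpha;h)$. Then $Disc(p_t,p_{\hat\alpha})\le\Omega_R(D^*)$. For $\ell(t)=t^p$ with $p$ even, $Disc(p_t,p_{\hat\alpha})\le2^{2p-1}D^*$, and this factor is optimal already for $K=2$.

*Proof.* Comparing $\hat\alpha$ with a minimizer of $Disc$ gives $HDisc(p_t,p_{\hat\alpha};h)\le D^*$. Apply Definition 1 and (1). Optimality is shown in Appendix A. □

The objective $J$ of [12] adds $HDisc$ to a weighted source risk and a nonnegative penalty on $\alpha$. Let $J'$ use $Disc$ instead. For the squared loss and a norm-bounded or clipped linear last layer, Proposition 1 gives $J\le J'\le5J$. This holds for every representation, predictor and weight vector, and for empirical distributions too.

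## 4 Related works

**Anchored discrepancies.** [8] anchors the discrepancy at the best source hypothesis, while [18] and [12] anchor it at the learned one. Each notes that anchoring cannot increase it. Example 4.1 of [19] computes both quantities for threshold classifiers, where they differ by a factor of 2. The one-sided quantity is still the shift term in the recent classification bounds of [15]. We know of no earlier converse inequality for regression, nor of a description of when one exists. The localized discrepancies of [19] use source labels to shrink the class, so our lower bounds in terms of the full discrepancy do not apply to them.

**Discrepancy minimization.** For the squared loss and a Hilbert ball, $Disc$ is a multiple of the spectral norm of a difference of second-moment matrices [10]. This formula underlies [4], [1] and the multi-source method of [17]. By Proposition 1, the adversarial term of [12] on that class is within a factor of 5 of the spectral one.

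**Analytic tools.** The ingredients of the proofs are classical. The special role of even $p$ is familiar from the equimeasurability theorem [14], and our two-sided construction uses the Fourier inversion of the kernel $|t|^p$, as in [7]. Lemma 3 is a variant of Lindenstrauss's duality between convexity and smoothness [9]. Smoothing by repeated uniform convolution comes from [6]. Moment estimates are used in [2] for the related problem of inverting a Radon transform from a limited set of directions. What is new here is the comparison problem and its two characterizations.

## 5 Examples

The following cases can be computed by hand.

**Clipped weights.** Take weights in $[-1,1]^2$ and $h=(1,1)$. Let $P$ be uniform on $\{(1,0),(0,1)\}$ and let $Q$ be the point mass at $(1/2,1/2)$. For the absolute loss, $F(u)=(|u_1|+|u_2|-|u_1+u_2|)/2$. The coordinates of $h-g$ are nonnegative, so $HDisc=0$, whereas $Disc=2$. For the squared loss on the same data, $HDisc=1$ and $Disc=4$.

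**Euclidean weights.** Take the absolute loss, weights in the unit disc and $h=(1,0)$. For $0<\varphi<\pi/2$, let $P$ be uniform on $(\cos\varphi,\pm\sin\varphi)$ and let $Q$ be the point mass at $(\cos\varphi,0)$. Then $F(u)=(|u_2|\sin\varphi-|u_1|\cos\varphi)_+$. Hence $Disc=2\sin\varphi$ and $HDisc=1-\cos\varphi$, so that $HDisc=\delta(Disc)$ exactly.

**Discussion.** In both examples the anchor lies on the boundary of the class. Large gains require it to be near the boundary: in Section 3.1, $\mathcal H-h$ contains $(1-\|h\|)\mathcal H$, so $Disc\le(2/(1-\|h\|))^pHDisc$. A learned predictor lies on the boundary whenever its norm constraint is active.

## 6 Conclusion

Fixing one hypothesis gains only a constant for polynomial losses, and can gain more than any constant for every other loss. For linear predictors with a non-even $L_p$ loss, the modulus of convexity measures the largest gain. For the squared loss, a change of order becomes possible once the absolute value is dropped. These are extremal statements over distributions, and do not predict the gain on a given dataset. They also leave out nonconvex classes, and losses such as the cross-entropy that are not functions of the residual.

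## A Proof of Proposition 1 and Corollary 1

Write $\mu_k(u)=\mathbb E_Pu^k-\mathbb E_Qu^k$.

**Lemma 1.** For $k\ge1$ and $g,g',h\in\mathcal H$,

$$|\mu_k(g-g')|\le2^{2k-1}\sup_{f\in\mathcal H}|\mu_k(f-h)|.$$

*Proof.* The polynomial $t\mapsto\mu_k(g'-h+t(g-g'))$ has degree at most $k$, and its coefficient of $t^k$ is $\mu_k(g-g')$. By convexity, it is bounded on $[0,1]$ by the supremum on the right. Chebyshev's theorem [13] bounds the coefficient of $t^k$ in such a polynomial by $2^{2k-1}$ times its maximum modulus on $[0,1]$. □

**Upper bounds.** Taking $k=p$ gives (1). If $p=2$ and $\mathcal H=-\mathcal H$, then $\mathcal H-\mathcal H=2\mathcal H$ and $F$ is a quadratic form. The constant 5 follows from

$$F(2g)=2F(g-h)+2F(-g-h)-F(-h-h).$$

**Realizing a form.** By the Vandermonde determinant, the powers $(a+bj/p)^p$, $0\le j\le p$, span the homogeneous polynomials of degree $p$ in $(a,b)$. Each such polynomial is therefore $\int(ax_1+bx_2)^pd\nu(x)$ for a finitely supported signed measure $\nu$ on $[0,1]^2$. Adding an atom at the origin makes the total mass zero. If $P$ charges every atom of $\nu$, then $Q=P-\lambda\nu$ is a distribution for small $\lambda>0$. On linear functions, $F$ is then $\lambda$ times the given polynomial.

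**Optimality of (1).** Let $\mathcal H=\{ax_1+bx_2:a,b\ge0,\ a+b\le1\}$ and $h=0$. With $T_p$ the Chebyshev polynomial, realize

$$\Psi(a,b)=(a+b)^p\,T_p\Big(\frac{a-b}{a+b}\Big).$$

This homogeneous polynomial has modulus at most 1 on $\mathcal H$. Moreover $\Psi(1,0)=1$ and $\Psi(1,-1)=2^{p-1}2^p$. Hence $HDisc=\lambda$ and $Disc=2^{2p-1}\lambda$.

**Optimality of 5.** Let $h=(1,1)$ and $g=(1,-1)$, and realize $F(ag+bh)=\lambda(5a^2-b^2)$. The set $h-[-1,1]^2$ is described by $|a|+|b-1|\le1$. On it $|a|\le\min(b,1)$ and $0\le b\le2$, so $|F|\le4\lambda$. On the other hand $F(2g)=20\lambda$.

**Optimality in Corollary 1.** Return to the class used for $\Psi$ and fix $\eta>0$. With a common target and a common $\lambda$, let the first source realize $\Psi$ and the second realize $(1+\eta)(a+b)^p$. Evaluating at $(1,0)$ gives $HDisc(p_t,p_\alpha;0)\ge\lambda(1+\eta\alpha_2)$, with equality when $\alpha_2=0$. So $\hat\alpha$ selects the first source, whose discrepancy is $2^{2p-1}\lambda$. The second source has discrepancy $(1+\eta)\lambda$. Let $\eta\to0$. □

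## B Proof of Theorem 1

### B.1 Upper bounds on the modulus

Assume $HDisc\le\varepsilon\le1$. The constants below do not depend on the class, the anchor or the distributions. Put $F_u(\zeta)=F(\zeta u)$, using the holomorphic extension of $\ell$ for complex $\zeta$. If $\ell(z)=\sum c_kz^k$ near 0, the Taylor coefficients of $F_u$ are $c_k\mu_k(u)$, and $\mu_0=0$. Since $\mathcal H$ is convex and $\ell$ is even,

$$|F_v|\le\varepsilon\ \text{ on }[-1,1]\qquad\text{for every }v\in\mathcal H-h. \tag{3}$$

**Polynomial losses.** If $\ell$ is a polynomial on $[-R,R]$, then $F_v$ is a polynomial of bounded degree on $[-1,1]$. By (3), its coefficients $c_k\mu_k(v)$ are $O(\varepsilon)$. Apply Lemma 1 to each of them and sum to get $Disc=O(\varepsilon)$.

**A local estimate.** Let $0<r\le1$ and $A>17$, and suppose that $\ell$ is holomorphic near the disc $|z|\le ArR$. For $v\in\mathcal H-h$, the function $w\mapsto F_v(r(w+1/w)/2)$ is bounded by a constant on $1\le|w|\le A$. By (3), it is bounded by $\varepsilon$ on $|w|=1$. Every $\zeta$ with $|\zeta|\le8r$ equals $r(w+1/w)/2$ for some $1\le|w|\le17$. Hadamard's three-circles theorem gives

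$$|F_v(\zeta)|\le C\varepsilon^\tau\quad\text{for }|\zeta|\le8r,\qquad\tau=1-\frac{\log17}{\log A}.$$

Cauchy's estimate yields $|c_k\mu_k(v)|\le C\varepsilon^\tau(8r)^{-k}$. By Lemma 1, $|c_k\mu_k(u)|\le C\varepsilon^\tau(2r)^{-k}$ for $u\in\mathcal H-\mathcal H$. Summing over $k\ge1$,

$$|F_u(\zeta)|\le C\varepsilon^\tau\qquad\text{for }|\zeta|\le r,\ u\in\mathcal H-\mathcal H. \tag{4}$$

**Entire losses.** Take $r=\zeta=1$ in (4). Since $A$ is arbitrary, $\beta(R)=1$.

**Analytic losses.** Take $A=17^2$, so that $\tau=1/2$, and take $r<1$ small enough for (4) to apply. The functions $F_u$ are holomorphic and uniformly bounded on a fixed bounded convex neighbourhood $U$ of $[-1,1]$. Let $\omega>0$ be the harmonic measure of $[-r,r]$ in $U\setminus[-r,r]$, seen from 1. The two-constants theorem [11] states that a holomorphic function bounded by $M$ on $U$ and by $\eta$ on $[-r,r]$ is bounded by $\eta^\omega M^{1-\omega}$ at 1. Hence $\beta(R)\ge\omega/2$.

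**Lower bound in (d).** Take $A=17^2$ and $r=\min(1,\sigma/(300R))$. Let $\mathcal D$ be the closed disc with centre 1 and radius $1-r/2$. The compact set $\{\zeta t:\zeta\in\mathcal D,\ t\in[-R,R]\}$ meets the imaginary axis only at 0. So the functions $F_u$ are holomorphic near $\mathcal D$ and uniformly bounded on it.

The boundary points $1-(1-r/2)e^{i\varphi}$ with $|\varphi|\le r/2$ have modulus at most $r$, so (4) applies to them. They form a fraction $r/(2\pi)$ of the circle. The mean value inequality for $\log|F_u|$ gives $|F_u(1)|\le C\varepsilon^{r/(4\pi)}$. Thus $\beta(R)\ge r/(4\pi)$.

### B.2 Lower bounds on the modulus

For $n\ge1$, let $E_n(S)$ be the uniform distance on $[-S,S]$ from $\ell$ to the polynomials of degree less than $n$.

**Lemma 2.** For $0<S\le R$,

$$\text{(i)}\ \ E_n(S)\le\Omega_R\big(E_n(S/2)\big),\qquad\text{(ii)}\ \ E_n(S)\le\Omega_R\big(M_R(eS/R)^n\big).$$

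*Proof.* By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-S,S]$, of total variation at most 1, that annihilates polynomials of degree less than $n$ and satisfies $\int\ell\,d\nu=E_n(S)$. Any signed measure of mass zero and total variation at most 1 is a difference of two distributions.

(i) Take $P-Q=\nu$, $\mathcal H=\{s\mapsto\lambda s:|\lambda|\le1/2\}$ and $h=0$. The width is $S$ and $Disc\ge E_n(S)$. Subtracting from $\ell$ its best approximation on $[-S/2,S/2]$ shows that $HDisc\le E_n(S/2)$.

(ii) Let $V$ be a sum of $n$ independent variables, each uniform on $[-R/(2n),R/(2n)]$. On inputs $(s,v)\in[-S,S]\times[-R/2,R/2]$, take

$$P-Q=\nu\otimes\mathrm{law}(V),\qquad\mathcal H=\mathrm{conv}\{0,\ v+s/2,\ v-s/2\},\qquad h=0.$$

The width is at most $R$. The function $s$ belongs to $\mathcal H-\mathcal H$, so $Disc\ge E_n(S)$.

Each $g\in\mathcal H$ is $\lambda(v+bs)$ with $\lambda\in[0,1]$ and $|b|\le1/2$. Hence $F(g)=\int G(bs)\,d\nu(s)$, where $G(t)=\mathbb E\,\ell(\lambda(V+t))$. The function $G$ is $C^n$. Its $n$-th derivative is $(n/R)^n$ times the $n$-th central difference of $\ell(\lambda\,\cdot)$ with step $R/n$. So $|G^{(n)}|\le M_R(2n/R)^n$ on $[-S/2,S/2]$. Subtracting the Taylor polynomial of $G$ of degree $n-1$ gives

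$$|F(g)|\le M_R\frac{(2n/R)^n(S/2)^n}{n!}\le M_R(eS/R)^n.\qquad\square$$

We use Bernstein's theorem [16]: if $\limsup_nE_n(S)^{1/n}\le e^{-b}$ with $b>0$, then $\ell|_{[-S,S]}$ extends holomorphically to the interior of the ellipse with foci $\pm S$ and semi-minor axis $S\sinh b$. Lemma 2(ii) with $S=R/e^2$ gives $\limsup_nE_n(S)^{1/n}\le e^{-\beta(R)}$. We obtain:

> (∗) If $\beta(R)>0$, the restriction of $\ell$ to $[-R/e^2,R/e^2]$ extends holomorphically to an open ellipse containing this interval and the disc $|z|<\beta(R)R/e^2$.

Letting $R\to\infty$ proves necessity in (b) and (c). Comparing the disc with the radius of convergence proves the upper bound in (d).

For (a), suppose $\Omega_R(\varepsilon)=O(\varepsilon)$. Since $\Omega_R$ is bounded and monotone, $\Omega_R(\varepsilon)\le C\varepsilon$ for all $\varepsilon\ge0$. By (∗), $\ell$ is smooth near 0, so $E_n(S)=O(S^n)$ as $S\to0$. Choose $n$ with $2^n>C$ and iterate Lemma 2(i):

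$$E_n(R)\le C^jE_n(2^{-j}R)\longrightarrow0\qquad(j\to\infty).$$

So $\ell$ is a polynomial on $[-R,R]$.

For (e), suppose $\beta(R)>0$. By (∗), $\ell$ is differentiable at 0, and $\ell'(0)=0$ by evenness. The triangle inequality gives $\ell(t)\le n\,\ell(t/n)\to0$ for every $t$. This contradicts $\ell\not\equiv0$. □

## C Proof of Theorem 2

All constants depend only on $p_0$. The function $F$ is even and positively homogeneous of degree $p$, and $\mathcal H-\mathcal H=2\mathcal H$. The triangle inequality gives $\kappa\le1/2$.

We use two known facts. First, $\kappa$ is nondecreasing on $(0,2]$ [9]. Second, let $p$ be non-even, and let $T$ be the sum of the terms of degree less than $p$ in the Taylor series of the cosine. Then [3]

$$|a|^p=-A_p\int_0^\infty\frac{\cos(a\xi)-T(a\xi)}{\xi^{p+1}}\,d\xi,\qquad A_p=\frac2\pi\Gamma(p+1)\sin\frac{\pi p}2. \tag{5}$$

By scaling, the integral of the modulus of the integrand is a finite multiple of $|a|^p$.

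### C.1 Lower bounds on the ratios

We may assume $\kappa(\theta)>0$. We may also assume $\|h\|=1$. Indeed, write $h=\lambda\bar h$ with $\|\bar h\|=1$ and $\lambda\in[0,1]$. For $g\in\mathcal H$, the norm of $h+(g-\bar h)/2$ is at most $|\lambda-1/2|+1/2\le1$. So both anchored quantities at $\bar h$ are at most $2^p$ times their values at $h$.

**Lemma 3.** If $\|h\|=1$, $\|u\|\le1$ and $t=2\kappa(\theta)$, then $\min_\pm\|h\pm tu\|\le1+t\theta$.

*Proof.* Fix $\eta>0$ and a unit vector $x_0$ with $h(x_0)\ge1-\eta$. Choose the sign of $u$ so that $u(x_0)\le0$. For a unit vector $x$, put $\Delta=\|x-x_0\|$, so that $u(x)\le\Delta$. If $\Delta\le\theta$, then $(h+tu)(x)\le1+t\theta$. Otherwise, by monotonicity of $\kappa$,

$$h(x)\le\|x+x_0\|-1+\eta\le1-2\delta(\Delta)+\eta\le1-t\Delta+\eta,$$

and $(h+tu)(x)\le1+\eta$. Hence the minimum is at most $1+\max(t\theta,\eta)$. Let $\eta\to0$. □

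Fix $u\in\mathcal H$. Changing its sign does not affect $F(u)$, so assume $\|h+tu\|\le1+t\theta$. For $s\ge\theta$, the functional $g=(h+tu)/(1+ts)$ lies in $\mathcal H$, and $g-h=\frac t{1+ts}(u-sh)$. Since $t\le1$,

$$|F(u-sh)|\le\Big(\frac{1+s}t\Big)^pHDisc, \tag{6}$$

$$F(u-sh)\le\Big(\frac{1+s}t\Big)^pHDisc^+. \tag{7}$$

**Two-sided case.** Let $n=\lceil p_0\rceil+1$. An $n$-th difference annihilates $T$, so (5) gives

$$\Big|\sum_{j=0}^n(-1)^j\binom nj|a-jb|^p\Big|\le|A_p|\int_0^\infty\frac{\min(2,|b|\xi)^n}{\xi^{p+1}}\,d\xi\le C\gamma_p|b|^p. \tag{8}$$

Take $a=u(x)$ and $b=\theta h(x)$, and integrate against $P-Q$. Bound the terms with $j\ge1$ by (6) and take the supremum over $u$. This gives

$$Disc\le C_1\big(\kappa(\theta)^{-p}HDisc+\gamma_p\theta^p\big). \tag{9}$$

If $Disc\ge2C_1\gamma_p\theta^p$, then $HDisc/Disc\ge\kappa(\theta)^p/(2C_1)$. This is the first inequality of (a).

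**One-sided case.** For $|a|,|b|\le1$,

$$\big||a+b|^p+|a-b|^p-2|a|^p\big|\le C|b|^q,$$

because the derivative of $|\cdot|^p$ is $(q-1)$-Hölder on $[-2,2]$ (bounded, if $p=1$). Put $F^*=\sup_{\mathcal H}F=2^{-p}Disc^+\in[0,1]$. Then

$$2F(u)\le F(u-\theta h)+F(u+\theta h)+C\theta^q\le F(u-\theta h)+(1+\theta)^pF^*+C\theta^q.$$

If $(1+\theta)^{p_0}\le3/2$, apply (7) and take the supremum over $u$ to get

$$Disc^+\le C_2\big(\kappa(\theta)^{-p}HDisc^++\theta^q\big).$$

For larger $\theta$, this holds after increasing $C_2$, since $F^*\le1$. The first inequality of (b) follows as before.

### C.2 Upper bounds on the ratios

Choose unit vectors $x,y$ with $\|x-y\|=\theta$. Put $m=(x+y)/2$, $d=(x-y)/2$ and $\delta'=1-\|m\|$. We can make $\delta'$ arbitrarily close to $\delta(\theta)$, and $\|m\|\ge1/2$. Take as anchor a unit functional $h$ with $h(m)=\|m\|$.

**Lemma 4.**

- (i) If $u\in h-\mathcal H$ and $|u(m)|\le|u(d)|/2$, then $|u(d)|\le4\delta'$.
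- (ii) Some $u_0\in\mathcal H-\mathcal H$ satisfies $u_0(m)=0$ and $u_0(d)\ge\theta/2$.

*Proof.* (i) The numbers $h(x),h(y)$ are at most 1 and sum to $2-2\delta'$, so both are at least $1-2\delta'$. Hence $u(m)-|u(d)|=\min(u(x),u(y))\ge-2\delta'$, which gives the claim.

(ii) Write $d=\lambda m+v$ with $\|v\|=\mathrm{dist}(d,\mathbb Rm)$. Then $x=(1+\lambda)m+v$ and $y=(1-\lambda)m-v$. Both have norm 1, so

$$(1+|\lambda|)\|m\|-\|v\|\le1\le\big|1-|\lambda|\big|\,\|m\|+\|v\|.$$

Thus $\min(|\lambda|,1)\|m\|\le\|v\|$. If $|\lambda|\le1$, then $\theta/2=\|d\|\le2\|v\|$. Otherwise $\|v\|\ge1/2$. In both cases $\|v\|\ge\theta/4$. By Hahn–Banach, some functional of norm 2 vanishes at $m$ and equals $2\|v\|$ at $d$. □

**Two-sided case.** Fix an even integer $N\ge p_0+2$ and an even cutoff $\psi\in C_c^\infty(-1/2,1/2)$ equal to 1 near 0. Let $\chi$ be the $N$-th derivative of $t^N\psi(t)/N!$. It is even, $\chi(0)=1$, and its Fourier transform $\hat\chi(\xi)$ is $\xi^N$ times a Schwartz function.

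Define a real even function $w$ by $\hat w(\xi)=|\xi|^{p+1}\hat\chi(\xi)$. The derivatives of $\hat w$ up to order $N$ vanish at 0, and their $L^1$ norms are bounded uniformly in $p\in[1,p_0]$. Hence $|w(s)|\le C(1+|s|)^{-N}$, the moments of $w$ of order less than $p$ vanish, and

$$0<W:=\int(1+|s|)^p|w(s)|\,ds\le C.$$

By (5), Fubini's theorem and Fourier inversion,

$$\int|a-s|^pw(s)\,ds=-A_p\int_0^\infty\cos(a\xi)\hat\chi(\xi)\,d\xi=-\pi A_p\chi(a).$$

Push the signed measure $(1+|s|)^pw(s)\,ds/W$ forward by $s\mapsto(m-sd)/(1+|s|)$, which takes values in the unit ball. Let $P$ and $Q$ be the positive and negative parts of the image, completed to distributions by atoms at the origin. Then

$$F(u)=\frac1W\int|u(m)-s\,u(d)|^pw(s)\,ds=-\frac{\pi A_p}W\,|u(d)|^p\,\chi\Big(\frac{u(m)}{u(d)}\Big),$$

with $F(u)=0$ if $u(d)=0$. Put $B=\pi|A_p|/W\ge c\gamma_p$. Since $\chi$ is supported in $(-1/2,1/2)$, Lemma 4 gives

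$$Disc\ge B(\theta/2)^p,\qquad HDisc\le B\|\chi\|_\infty(4\delta')^p.$$

Letting $\delta'\to\delta(\theta)$ proves the second inequality of (a).

**One-sided case, $p\le2$.** Let $P$ be uniform on $\{x/3,y/3\}$ and let $Q$ be the point mass at $m$. Then

$$F(u)\le3^{-p}\big(|u(m)|+|u(d)|\big)^p-|u(m)|^p.$$

This is positive only if $|u(m)|<|u(d)|/2$, and it is then at most $(|u(d)|/2)^p$. By Lemma 4, $HDisc^+\le(2\delta')^p$ and $Disc^+\ge F(u_0)\ge(\theta/6)^p$.

**One-sided case, $p\ge2$.** Put $z=2d/\theta$ and $\tau=\theta^2/16$. Let $P$ be the point mass at $\sqrt{1+\tau}\,z/2$ and let $Q$ be uniform on $(z\pm m)/2$. These points lie in the unit ball. By Jensen's inequality,

$$2^pF(u)\le(1+\tau)^{p/2}|u(z)|^p-\big(u(z)^2+u(m)^2\big)^{p/2},$$

with equality when $u(m)=0$. So $F(u)>0$ forces $|u(m)|<\sqrt\tau\,|u(z)|=|u(d)|/2$. Moreover $F(u)\le B'|u(z)|^p$, where

$$B'=2^{-p}\big((1+\tau)^{p/2}-1\big)\ge2^{-p}\theta^2/16.$$

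By Lemma 4, $HDisc^+\le B'(8\delta'/\theta)^p$ and $Disc^+\ge F(u_0)\ge B'$.

In both one-sided cases, letting $\delta'\to\delta(\theta)$ proves the second inequality of (b). □
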